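# Same Global Minima, Different Local Ones: Sharp Temperature Thresholds for Alignment from SimCLR to Kernel-Based Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

If two contrastive losses have the same global minimisers, do they also have the same local ones? Koromilas et al. (2024) proved that SimCLR, DCL, DHEL and kernel contrastive learning (KCL) share their perfectly aligned global minimisers when the batch size is at most $d+1$, where $d$ is the embedding dimension. We determine how far this extends to local minimisers and to larger batches. For each loss, we locate the inverse temperature at which a local minimiser with a misaligned positive pair first appears. It is asymptotic to $2d$ for SimCLR, to $\sqrt{\tfrac12 d\log d}$ for DCL and DHEL, and to $\log d$ for Gaussian KCL. Below these thresholds every local minimiser is exactly aligned, at every batch size (up to $e^{\sqrt d}$ for SimCLR). Just above them we construct local minimisers with antipodal positive pairs. The constructions work in every dimension for SimCLR and KCL, and in infinitely many dimensions for DCL and DHEL, so all three leading constants are optimal.

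## 1. Introduction

Contrastive losses pull two views of a datapoint together and push different datapoints apart. They differ in how these two forces interact. SimCLR (Chen et al., 2020) keeps the positive in its softmax denominator, and DCL (Yeh et al., 2022) removes it. DHEL (Koromilas et al., 2024) also removes the negatives of the other view. KCL, which builds on Li et al. (2021), has no softmax normalisation.

Koromilas et al. (2024) showed that these choices do not affect the global mini-batch minimisers when the batch size satisfies $M\le d+1$. They attributed the observed differences between the losses to optimisation, and proposed decoupling alignment from uniformity to make it easier. This raises two questions. *Does their alignment guarantee hold at every local minimiser? Does decoupling enlarge the range in which it holds?*

We show that the guarantee holds up to a threshold in the inverse temperature, and that *decoupling lowers this threshold*. Our contributions, collected in Table 1, are the following:

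- We prove exact alignment of all local minimisers, also when the batch size is far larger than the dimension.
- We match each guarantee with an example, and thereby separate losses that have identical global minimisers.
- We identify why DCL and DHEL fail: one representation can be held in place by the softmax weight it receives from many anchors.

**Table 1.** Misaligned local minimisers as a function of $\beta=1/\tau$, for large $d$ and a fixed KCL weight. Here $\beta_d=\sqrt{\frac12 d\log d}$.

| | SimCLR | DCL, DHEL | Gaussian KCL |
|---|---|---|---|
| None exist for $\beta\le$ | $(2-\epsilon)d$ | $(1-\epsilon)\beta_d$ | $\log\frac{d}{\log d}-O(1)$ |
| Batch sizes covered | $M\le e^{\sqrt d}$ | all | all |
| One exists for | $\beta>2d$ | $\beta=(1+\epsilon)\beta_d$ | $\beta\ge\log\frac{d}{\log d}+O(1)$ |
| Example | $M=d$ | $M\le d^2$, infinitely many $d$ | $M=2d$ |

## 2. Related Work

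**Global optima.** Wang & Isola (2020) analysed alignment and uniformity for infinite batches. Optimality of the regular simplex was proved for increasingly general losses by Lu & Steinerberger (2022), Cho et al. (2024), Koromilas et al. (2024) and Lee et al. (2025). These results do not constrain local minimisers.

**Landscapes.** The closest results concern supervised losses with free features. Yaras et al. (2022) exclude spurious local minima of normalised cross-entropy when $d$ exceeds the number of classes and the inverse temperature is below about $2(d-2)$. Their constant reappears in our SimCLR threshold. They leave smaller dimensions and contrastive losses open. Behnia & Thrampoulidis (2024) treat the supervised contrastive loss on the unit ball, again with more dimensions than classes. In our setting each pair is a class, so these assumptions correspond to $M<d$. Calder & Lee (2025) study locally stable configurations of NT-Xent, and Yan et al. (2025) study the complexity of finding local optima of triplet objectives. We know of no published alignment threshold for local minimisers with $M\ge d$.

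**Tools.** The rank-deficiency argument is standard in low-rank semidefinite optimisation (Journée et al., 2010). Testing a Hessian on random tangent directions follows Mei et al. (2017). We borrow the term *hub* from Radovanović et al. (2010). Our main example uses Kerdock's mutually unbiased bases (Calderbank et al., 1997) and a root count of the kind studied by Bluher (2004). The examples are smooth analogues of jammed spherical codes (Cohn et al., 2011).

## 3. Preliminaries and Notation

**Setup.** A batch consists of $M\ge2$ positive pairs $(u_i,v_i)$ on $\mathbb S^{d-1}$, treated as free variables. Stack the views $U,V$ into $W\in\mathbb R^{2M\times d}$, with rows $w_a$. Write $a'$ for the partner of $a$, identify a pair $i$ with its indices $\{a,a'\}$, and put $s_{ab}=w_a\cdot w_b$.

The set $\mathcal N_a$ of negatives contains all $b\notin\{a,a'\}$ for SimCLR and DCL. For DHEL and KCL it contains the $M-1$ other indices in the view of $a$. Up to a positive factor, the three symmetric softmax losses are

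$$F=\sum_a\Big(-s_{aa'}+\frac1\beta\log Z_a\Big),\qquad Z_a=\sum_{b\in\mathcal N_a}e^{\beta s_{ab}},$$

where SimCLR adds $e^{\beta s_{aa'}}$ to $Z_a$. Symmetric KCL, with weight $\gamma>0$ and both kernels equal to $e^{-\beta|x-y|^2/2}$, is a positive multiple of

$$F=\frac1\beta\sum_a\Big(-e^{\beta s_{aa'}}+\frac{\gamma}{M-1}\sum_{b\in\mathcal N_a}e^{\beta s_{ab}}\Big).$$

A **trap** is a local minimiser of $F$ with $U\ne V$. Our proofs that traps are absent use only first- and second-order conditions. They therefore show that every misaligned critical point has a direction of negative curvature.

## 4. Local Minima of the Coupled Loss

We begin with SimCLR, the baseline against which decoupling is measured (proof in Appendix B.1).

**Theorem 4.1.** *Consider SimCLR.*

1. *Fix $0<\epsilon<1$. For all sufficiently large $d$, there is **no trap** if $\beta\le(2-\epsilon)d$ and $M\le e^{\sqrt d}$.*
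2. *If $M=d\ge2$ and $\beta>2d$, then $u_i=e_i$, $v_i=-e_i$ is **a trap**.*

The positive in the denominator is central to the proof. An aligned anchor has $Z_b\ge e^\beta$, which limits the weight that it can place on a misaligned pair.

## 5. Local Minima of the Decoupled Losses

**What changes without the positive?** In DCL and DHEL every anchor spends its whole softmax weight on negatives. Let $c_a$ be the total weight that $w_a$ receives, and call $w_a$ a hub if $c_a$ is large. A trap requires a hub with $c_a\gtrsim d/\beta$, while stability of that hub requires roughly $\log c_a\le\beta^2/d$. The two conditions become compatible at $\beta_d=\sqrt{\frac12d\log d}$ (proof in Appendix B.2).

**Theorem 5.1.** *Fix $0<\epsilon<1$. For all sufficiently large $d$ and all $\beta\le(1-\epsilon)\beta_d$, DCL and DHEL have **no trap at any batch size**. The same conclusion holds whenever $d\ge128$ and $\tau\ge0.1$.*

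Our main example shows that such hubs exist as soon as these estimates allow them (proof in Appendix B.3).

**Theorem 5.2.** *Fix $0<\epsilon\le1/5$. For infinitely many $d$ there is an $M\le d^2$ such that, at $\beta=(1+\epsilon)\beta_d$, both DCL and DHEL have **a trap with an antipodal positive pair**.*

The example places two partners in opposite holes of a rigid spherical code. The code confines each of them more strongly than they attract each other. By Theorem 4.1, SimCLR has no trap at the same $d$, $M$ and $\beta$.

## 6. Local Minima of Kernel Contrastive Learning

The Gaussian alignment term exerts an exponentially small force on distant partners, so traps appear much earlier (proof in Appendix B.4).

**Theorem 6.1.** *Consider Gaussian KCL.*

1. *If $d\ge14$ and $\gamma(\beta+1)e^{\beta+\beta^2/(d-2)}<3d/2$, there is **no trap at any batch size**.*
2. *Suppose $d\ge2$, $M=2d$ and $\gamma(\beta-1)e^\beta>2d-1$. Let $U$ list the cross-polytope $\{\pm e_k\}$, and obtain $V$ by exchanging $e_1$ and $-e_1$. Then $(U,V)$ is **a trap**.*

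For $d=128$ and $\gamma=16$, values used by Koromilas et al., the first trap appears between $\beta=1.5$ and $\beta=2.5$. The example then has batch size $256$.

For small batches, the absence of traps gives global optimality (proof in Appendix B.5).

**Corollary 6.2.** *Let $M\le d+1$. Under the hypotheses of Theorem 4.1(1), 5.1 or 6.1(1), **every local minimiser** of the corresponding loss has $U=V$ equal to a centred regular simplex.*

## 7. Discussion

**Decoupling and optimisation.** The range of $\beta$ below the first trap is widest for SimCLR, narrower for DCL and DHEL, and narrowest for Gaussian KCL. Separating the views, which turns DCL into DHEL, does not change the leading constant. These statements concern the existence of local minima. They do not say how often training reaches them, and they do not contradict the downstream gains reported for DHEL and KCL.

**Size of the failure.** Every pair is antipodal in Theorem 4.1(2), while Theorem 5.2 provides one such pair. Their proportion must be small at that temperature: Appendix B.2 shows that the mean of $1-u_i\cdot v_i$ at a local minimiser of DCL or DHEL is at most $\beta/(d-2)+1/(M-1)$.

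**Limitations.** Theorem 5.2 proves sharpness along a sequence of dimensions, and does not show that traps persist at every larger $\beta$. We do not know whether the batch restriction in Theorem 4.1 is needed. We do not treat cross-view InfoNCE, other kernels, or constraints imposed by an encoder.

## 8. Conclusion

The equivalence of SimCLR, DCL, DHEL and Gaussian KCL extends from global to local minimisers at high temperature. It breaks down at three different inverse-temperature scales, $2d$, $\sqrt{\frac12d\log d}$ and $\log d$, and none of the three leading constants can be improved.

## A. Additional Preliminaries

Throughout, $\|\cdot\|$ is the Frobenius norm and $J$ is the all-ones matrix.

**Derivatives.** For the softmax losses, let $P_{ab}=e^{\beta s_{ab}}/Z_a$ for $b\in\mathcal N_a$, and $P_{ab}=0$ otherwise. Let $r_a$ and $c_a$ be its row and column sums, and put

$$A=\tfrac12(P+P^\top),\qquad \pi_i=\tfrac12(r_a+r_{a'}).$$

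For KCL, put $A_{ab}=\gamma e^{\beta s_{ab}}/(M-1)$ for $b\in\mathcal N_a$, zero otherwise, and $\pi_i=e^{\beta s_{aa'}}$.

The gradient of $F$ with respect to the Gram matrix is the matrix $C$ that agrees with $A$ except that $C_{aa'}=-\pi_i$. Along any curve,

$$\ddot F=2\sum_{a,b}C_{ab}(\dot w_a\cdot\dot w_b+\ddot w_a\cdot w_b)+\beta\mathcal V.\tag{1}$$

For the softmax losses, $\mathcal V$ is the sum over $a$ of the variance of $\dot s_{ab}$ under the softmax distribution of anchor $a$. For KCL, $\mathcal V=\sum C_{ab}\dot s_{ab}^2$. Thus $\mathcal V\le\sum A_{ab}\dot s_{ab}^2$, provided in the case of SimCLR that all $\dot s_{aa'}$ vanish.

Let $\Lambda_a=-\sum_bC_{ab}s_{ab}$ and $S=C+\operatorname{diag}(\Lambda)$. At a local minimiser, for every tangent field $\xi$,

$$SW=0,\qquad \operatorname{Hess}F[\xi]=2\sum_{a,b}S_{ab}\,\xi_a\cdot\xi_b+\beta\mathcal V\ge0.\tag{2}$$

If $\operatorname{rank}W<d$, taking $\xi_a=x_ag$ with $g$ orthogonal to all rows gives $S\succeq0$.

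Write $\lambda=\beta/(d-2)$, $\langle h\rangle_i=\sum_{a\in i}\sum_bA_{ab}h(s_{ab})$ and $\rho_i=\langle1\rangle_i$.

**Lemma A.1.** *Let $W$ be a local minimiser and $d\ge14$.*

*(a) Every pair satisfies $\langle s\rangle_i+2\pi_i(1-s_{aa'})\le\lambda\langle1-s^2\rangle_i$.*

*(b) For SimCLR and DCL, every misaligned pair satisfies $4\pi_i\le\lambda\langle1-s^2\rangle_i$.*

*(c) For DCL, DHEL and KCL, a trap has rank $d$ and contains a pair with $\rho_i\ge3d\pi_i/(1+\beta)$.*

*Proof.* (a) Let $g$ be standard Gaussian in a $(d-2)$-dimensional space orthogonal to $w_a$ and $w_{a'}$. Take $\xi_a=\xi_{a'}=g$, and $\xi=0$ elsewhere. Since $\mathbb E(g\cdot w_b)^2\le1-s_{ab}^2$, and likewise for $a'$, Eq. (2) gives

$$\Lambda_a+\Lambda_{a'}-2\pi_i+\lambda\langle1-s^2\rangle_i\ge0.\tag{3}$$

Substitute $\Lambda_a+\Lambda_{a'}=2\pi_is_{aa'}-\langle s\rangle_i$.

(b) Suppose that $W'$ is obtained by exchanging partners and that $F(W')=F(W)$. Every $s_{aa'}$ is unchanged, and $F$ is convex in the remaining Gram entries. Using $SW=0$,

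$$0\ge\langle C,W'W'^\top-WW^\top\rangle=\operatorname{tr}\,(W'-W)^\top S(W'-W).\tag{4}$$

For SimCLR and DCL we may exchange a single pair. If it is misaligned, Eq. (4) gives $\Lambda_a+\Lambda_{a'}-2\pi_i\le-4\pi_i$. Together with Eq. (3), this proves (b). It also shows that $S\not\succeq0$, and (c) follows for DCL.

(c) For DHEL and KCL, exchange the two views. By Eq. (4), some nonzero column $y$ of $V-U$ satisfies $(y,-y)^\top S(y,-y)\le0$. With $x=(y,y)$, this reads $x^\top Sx\le-4\sum_i\pi_iy_i^2$. In particular $\operatorname{rank}W=d$.

Take $\xi_a=x_a(I-w_aw_a^\top)g$, with $g$ standard Gaussian in $\mathbb R^d$. Then $\mathbb E\,\xi_a\cdot\xi_b=x_ax_b(d-2+s_{ab}^2)$, and

$$\mathbb E\dot s_{ab}^2=(1-s_{ab}^2)(x_a^2+x_b^2-2s_{ab}x_ax_b)\le\tfrac{32}{27}(x_a^2+x_b^2).$$

Eq. (2) now gives

$$0\le(d-1)x^\top Sx+\sum_i\big[2\pi_i+(1+\tfrac{32}{27}\beta)\rho_i\big]y_i^2\le\sum_i\big[(1+\tfrac{32}{27}\beta)\rho_i-(4d-6)\pi_i\big]y_i^2.$$

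Some bracket on the right is nonnegative, and $\frac{27}{32}(4d-6)\ge3d$. ∎

**Cross-polytope identities.** A tangent field on $\{\pm e_k\}$ has the form $\xi_{\pm e_k}=\alpha_k\pm\Gamma_k$, where $\alpha_k,\Gamma_k$ are the rows of matrices with zero diagonal. Let $\omega=\sum_k\alpha_k$, and let $\Pi$ be the antipodal permutation. Direct expansion gives

$$\langle J\xi,\xi\rangle=4|\omega|^2,\qquad\langle(I+\Pi)\xi,\xi\rangle=4\|\alpha\|^2,\qquad\sum_{a,b}\dot s_{ab}^2=8\|\alpha\|^2+4\|\Gamma+\Gamma^\top\|^2.\tag{5}$$

The row of $\dot s$ at $\pm e_k$ sums to $\pm2\omega_k$, and $|\omega|^2\le(d-1)\|\alpha\|^2$. Infinitesimal rotations are the fields with $\alpha=0$ and $\Gamma$ skew. Since $F$ is rotation invariant, a critical point is a local minimiser if its Hessian is nonnegative and vanishes only on infinitesimal rotations.

## B. Deferred Proofs

### B.1. Proof of Theorem 4.1

**Part I: No traps.** Suppose that the set $B$ of indices in misaligned pairs is nonempty. Put $R=\sum_{a\in B}r_a>0$ and $\delta=\epsilon/4$. Call $a\in B$ *crowded* if $Z_a>(1+\delta)e^\beta$. A crowded index has $r_a\ge\delta/2$, so there are at most $2R/\delta$ of them.

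Let $E_{ab}=P_{ba}/2$ if $a$ is crowded and $b\notin B$, and let $E_{ab}=0$ otherwise. If $a\in B$ is not crowded and $b\notin B$, then $Z_b\ge e^\beta$ gives $P_{ba}\le(1+\delta)P_{ab}$. Also $\sum_{a,b\in B}P_{ba}=\sum_{a,b\in B}P_{ab}$. Hence

$$\sum_{a\in B}\sum_b(A_{ab}-E_{ab})\le(1+\delta)R.$$

For large $d$ we have $\lambda(1+\delta)\le2-\delta$. Summing Lemma A.1(b) and (a) over the misaligned pairs therefore yields

$$\lambda\sum E_{ab}(1-s_{ab}^2)\ge\delta R,\qquad\sum E_{ab}\big[s_{ab}-\lambda(1-s_{ab}^2)\big]\le4R.\tag{6}$$

First suppose that $\beta\ge\sqrt d(\log d)^{1/4}$, and put $\eta=2(\log d)^{-1/4}$. The entries of $E$ with $s_{ab}\le1-\eta$ total at most $(2R/\delta)Me^{-\eta\beta}=o(R)$. For the other entries the bracket in Eq. (6) is at least $1/2$, so they total $O(R)$. They also have $1-s_{ab}^2\le2\eta$. This contradicts the first inequality in Eq. (6).

Now suppose that $\beta<\sqrt d(\log d)^{1/4}$. For crowded $a$, put $t_a=\sum_bE_{ab}$ and $q_b=E_{ab}/t_a$. If $b\notin B$, then $2Z_b\ge\sum_ke^{\beta s_{bk}}$, where the sum includes $k=b$. By Jensen's inequality,

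$$\sum_bq_b\log(2Z_b)\ge\beta\Big|\sum_bq_bw_b\Big|^2-\sum_bq_b\log q_b.$$

Since $e^{\beta s_{ab}}=2Z_bq_bt_a$, it follows that $\beta\sum_bE_{ab}s_{ab}\ge t_a\log t_a$.

Let $T=\sum_at_a$. Eq. (6) gives $T\ge\delta R/\lambda$. Convexity of $t\log t$ and the second inequality in Eq. (6) give

$$T\log\frac{\delta^2}{2\lambda}\le\beta\sum E_{ab}s_{ab}\le(1+4/\delta)\beta\lambda T.$$

The logarithm is at least $\frac13\log d$, whereas $\beta\lambda=O(\sqrt{\log d})$. This is a contradiction.

**Part II: The example.** Put $p=1/(2d-2+e^{-\beta})$. Here $S=pJ-(2d-1)p(I+\Pi)$, so $SW=0$. By Eq. (5), for $\beta>2d$,

$$\frac{\operatorname{Hess}F[\xi]}{8p}=(\beta-2d+1)\|\alpha\|^2+(1-\beta p)|\omega|^2+\frac\beta2\|\Gamma+\Gamma^\top\|^2\ge\Big(\frac\beta2-d\Big)\|\alpha\|^2+\frac\beta2\|\Gamma+\Gamma^\top\|^2.$$

This vanishes only on rotations. ∎

### B.2. Proof of Theorem 5.1

Let $W$ be a trap and $d\ge128$. Here $\pi_i=1$ and $\rho_i=1+c$, where $c=(c_a+c_{a'})/2$. By Lemma A.1(c), $2M\ge d$ and some pair has

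$$1+c\ge3d/(1+\beta).\tag{7}$$

Since $c\le e^{2\beta}$, this forces $\beta\ge1$. In both claims of the theorem we may also assume $\beta\le d/12$.

**Part I: The centroid.** Put $K=|\mathcal N_a|$ and $\nu=1/(M-1)$. Let $Km_a$ be the sum of all rows for DCL, and the sum of the rows in the view of $a$ for DHEL. The unweighted mean of $s_{ab}$ over $\mathcal N_a$ is at least $w_a\cdot m_a-\nu$. Exponential tilting increases the mean, and Jensen's inequality applies to $Z_a$, so

$$\sum_bP_{ab}s_{ab}\ge w_a\cdot m_a-\nu,\qquad\log(Z_a/K)\ge\beta(w_a\cdot m_a-\nu).\tag{8}$$

Summing Lemma A.1(a) over all pairs gives

$$(M-1)(|m_a|^2+|m_{a'}|^2)+2\sum_i(1-u_i\cdot v_i)\le2M(\lambda+\nu).$$

This inequality holds at every local minimiser and proves the bound quoted in Section 7. In the present range it gives $|m_a|\le\mu:=\sqrt{2(1+\nu)(\lambda+\nu)}<1/2$.

**Part II: The weight of a hub.** Put $T_a=2\sum_bA_{ab}s_{ab}$ and $y_a=\sum_bP_{ba}w_b$. By Eq. (8) and the log-sum inequality,

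$$\beta\sum_bP_{ba}s_{ab}=\sum_bP_{ba}\log(P_{ba}Z_b)\ge c_a\log c_a+\beta(y_a\cdot m_a-\nu c_a).$$

The equation $SW=0$ reads

$$y_a+\sum_bP_{ab}w_b=T_aw_a+2(w_{a'}-s_{aa'}w_a),$$

so $|y_a|\le|T_a|+3$. Combining these facts with Eq. (8),

$$T_a\ge g(c_a)-\mu(|T_a|+4),\qquad g(x):=\frac{x\log x}\beta-\nu(1+x).$$

The function $g$ is convex, with minimum $-e^{\beta\nu-1}/\beta-\nu\ge-1/2$. Consequently $T_a\ge-5$. Lemma A.1(a) gives $T_a+T_{a'}\le2\lambda(1+c)$, and hence $|T_a|+|T_{a'}|\le2\lambda(1+c)+10$. Adding the inequalities for $a$ and $a'$ yields

$$\frac{c\log c}\beta\le\big((1+\mu)\lambda+\nu\big)(1+c)+9\mu.\tag{9}$$

**Part III: Conclusion.** If $\beta\le(1-\epsilon)\beta_d$, then $\mu$ and $\beta\nu$ are $o(1)$, and Eq. (7) gives $c\ge d/\beta$. Eq. (9) implies

$$(\tfrac12-o(1))\log d\le\log c\le(1+o(1))\beta^2/d+o(1),$$

which is impossible for large $d$.

If $\beta\le10$, then $c\ge33$, $\lambda\le10/126$, $\nu\le1/63$ and $\mu\le0.44$. Eq. (9) implies $0.349c\le0.131c+4.1$, which is also impossible. ∎

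### B.3. Proof of Theorem 5.2

Below, $\tilde O$ hides factors $d^{o(1)}$. We first construct a code with a hole that is surrounded in every direction.

**Lemma B.1.** *For infinitely many $d$ there are numbers $L=(1+o(1))\sqrt{\frac12\log d}$ and $N=(1+o(1))d/(2L^3)$, cross-polytopes $X_1,\dots,X_N\subset\mathbb S^{d-1}$ with union $X$, a unit vector $z$, and a finite orthogonal group $\mathcal G$ with the following properties.*

1. *Points in different cross-polytopes have inner product $\pm d^{-1/2}$.*
2. *With $\theta=L/\sqrt d$, every $x\in X$ has $x\cdot z\in\{0,\pm\theta\}$. The set $\mathcal K=\{x\in X:x\cdot z=\theta\}$ has $Nd/L^2$ elements, and $|\mathcal K|^{-1}\sum_{x\in\mathcal K}xx^\top\succeq(1-o(1))I/d$.*
3. *The group preserves each $X_t$, its orbits in $X$ have at least $d/L^2$ elements, and its fixed space is $\mathbb Rz$.*

*Proof.* Let $L=2^{k_1}\to\infty$ and $q=L^{k_2}$, with $k_1,k_2$ odd and $k_2\sim2L^2/\log L$. Put $d=2q$, and index coordinates by $\mathbb V=\mathbb F_q\times\mathbb F_2$. Let $\operatorname{Tr}$ be the trace to $\mathbb F_2$, so that $\operatorname{Tr}1=1$. For $t\in\mathbb F_q$ define the alternating form

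$$B_t((x,i),(y,j))=\operatorname{Tr}(t^2xy+x^Ly+xy^L)+\operatorname{Tr}(tx)\operatorname{Tr}(ty)+i\operatorname{Tr}(ty)+j\operatorname{Tr}(tx).$$

For $t\ne u$, a vector $(x,i)$ in the radical of $B_t+B_u$ satisfies $\operatorname{Tr}((t+u)x)=0$ and $(t+u)x=\operatorname{Tr}(tx)+i\in\mathbb F_2$. It is therefore zero, and $B_t+B_u$ is nondegenerate.

Let $R_t$ be the kernel of the $\mathbb F_L$-linear map $\ell_t(x)=t^2x+x^L+x^{1/L}$. Since $\ell_t(x)^L$ is a polynomial of degree $L^2$, we have $|R_t|\le L^2$. Keep only the indices in $\mathcal T=\{t:|R_t|=L^2\}$, and let $N=|\mathcal T|$.

The radical of $B_t$ is defined by $\operatorname{Tr}(tx)=0$ and $\ell_t(x)=it$. As $\operatorname{Tr}(x\ell_t(x))=\operatorname{Tr}(tx)$, it contains $R_t\times\{0\}$ with index at most two. Its dimension is even because $\dim\mathbb V$ is even. For $t\in\mathcal T$ it therefore equals $R_t\times\{0\}$.

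Each $x\neq0$ lies in exactly one $R_t$. For this $t$ and any $y$, the element $\Delta=x^Ly+xy^L$ satisfies

$$\Delta^L+\Delta=x^L\ell_t(y)^L,\qquad\Delta=x^{L+1}\big(y/x+(y/x)^L\big).$$

Thus $y\in R_t\setminus\mathbb F_Lx$ exactly when $\Delta\in\mathbb F_L^*$. Such a $y$ exists exactly when $x^{-L-1}$ has trace zero to $\mathbb F_L$. Hence the sets $R_t\setminus\{0\}$, $t\in\mathcal T$, partition a set $\Omega$ with indicator $L^{-1}\sum_{\zeta\in\mathbb F_L}(-1)^{\operatorname{Tr}(\zeta x^{-L-1})}$.

We use Weil's bound in the following form (Moreno & Moreno, 1991): for odd $j\ge1$, $\zeta\ne0$ and any $h$,

$$\Big|\sum_{x\ne0}(-1)^{\operatorname{Tr}(hx+\zeta x^{-j})}\Big|\le(j+1)\sqrt q.$$

It gives $\sum_{x\in\Omega}(-1)^{\operatorname{Tr}(hx)}=(q/L)\mathbf 1_{h=0}+O(L\sqrt q)$. Therefore $N=|\Omega|/(L^2-1)\sim q/L^3$. Moreover, every character $\chi$ of $\mathbb V$ is trivial on

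$$L^{-2}\Big(N+\sum_{x\in\Omega}\chi(x,0)\Big)\ge(1-o(1))N/L^2\tag{10}$$

of the $N$ radicals.

Choose a quadratic form $Q_t$ with polar form $B_t$. Let $X_t=\{\pm d^{-1/2}(-1)^{Q_t}\chi\}$, with $\chi$ ranging over the characters. Let $z=d^{-1/2}\mathbf 1$, and let $\mathcal G$ consist of the translations of $\mathbb V$. For any quadratic form $Q$, whose polar form has radical $\mathrm{rad}$,

$$\Big(\sum_{\mathbb V}(-1)^Q\chi\Big)^2=d\sum_{\mathrm{rad}}(-1)^Q\chi\in\{0,\,d\,|\mathrm{rad}|\}.$$

This gives the stated inner products.

Translation by $v$ multiplies $(-1)^{Q_t}\chi$ by $(-1)^{Q_t(v)+B_t(v,\cdot)}\chi(v)$. Stabilisers therefore lie in the radical, which proves (3). The same formula shows that $\mathcal K\cap X_t$ is an orthonormal basis of the functions invariant under the radical of $B_t$. Thus $\sum_{\mathcal K}xx^\top$ is diagonal in the character basis, with the counts in Eq. (10) as eigenvalues. This proves (2). ∎

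Let $n=|X|=2dN=d^{2-o(1)}$ and $M=n+1\le d^2$. Start from

$$W^0:\qquad U=(X,z),\qquad V=(X,-z).$$

Call the two copies of $X$ the *background* and the points $\pm z$ the *hubs*. We find a local minimiser near $W^0$ with the same hubs.

**Part I: Rigidity of the background.** Consider the one-view energy $\beta^{-1}\sum_x\log\sum_{y\ne x}e^{\beta x\cdot y}$ on $X$. All its denominators equal

$$Z^0=(n-2d)\cosh(\beta/\sqrt d)+2d-2+e^{-\beta}.$$

Put $\kappa=\sqrt d\tanh(\beta/\sqrt d)$. The softmax matrix has entries $O(1/n)$ and can be written

$$P^0_{xy}=\frac{c_0}n(1+\kappa\,x\cdot y)+E_{xy},\qquad c_0=1+O(1/N).$$

Here $E$ vanishes between different cross-polytopes. Within one, $E_{xy}$ is a constant of size $O(1/n)$ for $x\perp y$, and is $O(\sqrt d/n)$ for $y=\pm x$. Thus $\|E\|_{\rm op}=O(1/N)$. Also $\sum_yP^0_{xy}y=\bar sx$ with $\bar s=\kappa/d+O(1/N)$, so $X$ is critical.

For a tangent field $\eta$, put $\Sigma=\sum_x\eta_x$ and $Y=\sum_xx\eta_x^\top$. Then $\operatorname{tr}Y=0$, $|\Sigma|^2\le n\|\eta\|^2$ and $\|Y\|^2\le(n/d)\|\eta\|^2$.

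Let $D_x=xx^\top-I/d$. The Gram matrix $\langle D_x,D_y\rangle=(x\cdot y)^2-1/d$ is block diagonal, with operator norm at most $2$. Hence, for every matrix $K$,

$$\sum_x\langle D_x,K\rangle^2\le2\|K\|^2,\qquad\Big\|\sum_x\eta_x\otimes D_x\Big\|^2\le2\|\eta\|^2.\tag{11}$$

We compute $\mathcal V$ for $\dot s_{xy}=\eta_x\cdot y+\eta_y\cdot x$. First,

$$\sum_{x,y}\dot s_{xy}^2=\frac{2n}d\|\eta\|^2+2\operatorname{tr}Y^2.$$

Antipodality, tangency and Cauchy–Schwarz with Eq. (11) give

$$\sum_{x,y}(x\cdot y)\dot s_{xy}^2=2\sum_{x,y}\eta_x^\top D_yD_x\eta_y-\frac{2|\Sigma|^2}{d^2}=O(\|\eta\|^2).$$

Since $\dot s_{x,\pm x}=0$, we also have $\sum E_{xy}\dot s_{xy}^2=O(\|\eta\|^2/n)$. The mean in row $x$ is

$$\frac{c_0}n\big(x\cdot\Sigma+\kappa\langle D_x,Y\rangle\big)+x\cdot(E\eta)_x.$$

By Eq. (11), the squares of these means sum to $|\Sigma|^2/(nd)+\tilde O(d^{-3/2})\|\eta\|^2$. Substituting in the Hessian formula gives

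$$H[\eta]=\sigma\|\eta\|^2+\frac{(2-\beta/d)|\Sigma|^2+2\kappa\|Y\|^2+2\beta\operatorname{tr}Y^2}{n}+\tilde O(1/d)\|\eta\|^2,\tag{12}$$

where $\sigma=2(\beta-\kappa)/d\ge d^{-1/2}$. The middle term is nonnegative when $Y$ is symmetric.

Let $H^0$ be the Hessian of DCL or DHEL at the background $(X,X)$ alone, which is also critical. By view symmetry, $H^0$ has no cross terms between fields $(\eta,\eta)$ and $(\eta,-\eta)$. On the former it equals $2H[\eta]$. On the latter it is at least $4-o(1)$ times the squared norm. Indeed, alignment contributes $4$, while $A\succeq-O(1/N)I$, $\bar s=o(1)$ and $\mathcal V\ge0$.

Let $\mathcal S$ be the space of tangent fields at $W^0$ whose background part is orthogonal to all infinitesimal rotations. This condition says that $Y$ is symmetric for the average of the two views. Thus $H^0\succeq(1-o(1))\sigma I$ on the background part of $\mathcal S$.

**Part II: The Hessian near $W^0$.** Use coordinates $w_a=\sqrt{1-|\xi_a|^2}\,w_a^0+\xi_a$, with $\xi_a\perp w_a^0$, and write $\Phi(\xi)=F(W)$. Suppose that $\xi$ vanishes at the hubs and that $\max_a|\xi_a|\le\varrho\le d^{-2/3}$. Since $\beta\varrho=o(1)$, all softmax weights are within a factor $1+o(1)$ of their values at $W^0$. Every weight to or from a hub is $O(p)$, where

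$$p=e^{\beta\theta}/Z^0=d^{-3/2+\epsilon/2+o(1)}.$$

Differentiate in a direction $\eta=(\eta_{\rm bg},\eta_{\rm hub})$. Then $\dot w_a=\eta_a+O(\varrho|\eta_a|)$ and $\ddot w_a=-(1+O(\varrho^2))|\eta_a|^2w_a^0$. In Eq. (1), write each variance as $\frac12\sum_{b,k}P_{ab}P_{ak}(\dot s_{ab}-\dot s_{ak})^2$.

*Terms with only background indices.* We claim that these sum to $H^0[\eta_{\rm bg}]+\tilde O(\varrho+p)\|\eta_{\rm bg}\|^2$. Let $P^0$ now denote the softmax matrix of the two-view background, and let $\delta s$ be the change in its inner products. Then

$$\frac{P_{ab}}{P^0_{ab}}=\frac{e^{\beta\delta s_{ab}}}{\sum_kP^0_{ak}e^{\beta\delta s_{ak}}+O(p)}=1+O(\beta\varrho+p).$$

The background matrix has operator norm $\sqrt{2n/d}$, so $\|\delta s\|=O(n\varrho/\sqrt d)$. As $P^0_{ab}=O(1/n)$, the displayed ratio gives $\|P-P^0\|=O(\beta\|\delta s\|/n+p)=\tilde O(\varrho+p)$ on this block. Similarly, $\sum_bP^0_{ab}|s^0_{ab}|=O(d^{-1/2})$ gives $\sum_b|C_{ab}-C^0_{ab}||s^0_{ab}|=\tilde O(\varrho+p)$.

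In the first sum of Eq. (1), replacing $w,\dot w,\ddot w$ by their values at $\xi=0$ costs $O(\varrho)\|\eta_{\rm bg}\|^2$. The last two estimates then allow us to replace $C$ by $C^0$.

The unperturbed $\mathcal V$ is $O(\|\eta_{\rm bg}\|^2/d)$. Its weights change by factors $1+O(\beta\varrho+p)$, and each $\dot s_{ab}$ changes by $O(\varrho(|\eta_a|+|\eta_b|))$. By Cauchy–Schwarz it changes by $\tilde O(\varrho/\sqrt d+p/d)\|\eta_{\rm bg}\|^2$. Multiplying by $\beta$ proves the claim.

*Terms involving a hub.* If $\eta_{\rm hub}=0$, these total $O(\beta p)\|\eta\|^2$. For such directions, therefore,

$$\big|\nabla^2\Phi(\xi)[\eta]-H^0[\eta]\big|\le\tilde O(\varrho+d^{-1+\epsilon/2})\|\eta\|^2.\tag{13}$$

For general $\eta$, consider a hub $h$. It receives total weight $c_h=d^{1/2+\epsilon/2+o(1)}$. All but an $o(1)$ fraction comes, nearly uniformly, from the copies of $\mathcal K$ if $w_h=z$, and of $-\mathcal K$ if $w_h=-z$. Lemma B.1(2) and $\varrho=o(d^{-1/2})$ imply

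$$\sum_bP_{bh}(\eta_h\cdot w_b)^2\ge(1-o(1))\frac{c_h}d|\eta_h|^2.$$

Among the nonnegative variance terms, keep those with a background anchor that compare $h$ to a background point. Apply $(x+y)^2\ge(1-\delta)x^2-y^2/\delta$, with $x=\eta_h\cdot w_b$ and $\delta=1/\log d$. These terms contribute at least

$$(1-o(1))\frac{\beta c_h}d|\eta_h|^2-\tilde O(\beta p)\|\eta_{\rm bg}\|^2.$$

In the first sum of Eq. (1), the terms joining $h$ to the background contribute at least

$$-(1+c_h)(\theta+2\varrho)|\eta_h|^2-O(p\sqrt n)|\eta_h|\|\eta_{\rm bg}\|-O(p)\|\eta_{\rm bg}\|^2.$$

The attraction between the two hubs contributes at least $-4\|\eta_{\rm hub}\|^2$.

Now $\beta/d=(1+\epsilon+o(1))\theta$ and $c_h\theta\to\infty$, while $\beta p$ and $p^2n$ are $\tilde O(d^{-1+\epsilon})$. The terms involving hubs thus total at least $\|\eta_{\rm hub}\|^2-o(\sigma)\|\eta_{\rm bg}\|^2$. Together with Part I, this gives

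$$\nabla^2\Phi(\xi)\succeq(\sigma/2)I\quad\text{on }\mathcal S.\tag{14}$$

**Part III: An approximate critical point.** The group $\mathcal G$ acts on tangent fields by moving the vectors and relabelling the points. It preserves $\Phi$, $H^0$ and $\mathcal S$. By Lemma B.1(3), an invariant field vanishes at the hubs. At each background point its length is at most $L/\sqrt d$ times its norm on the cross-polytope containing that point.

The gradient $f=\nabla\Phi(0)$ is invariant. The background alone is critical, so $|f_a|=O(p)$ and $\|f\|=\tilde O(d^{-1/2+\epsilon/2})$. Let $\xi^1$ minimise $\langle f,\xi\rangle+\frac12H^0[\xi]$ over the fields in $\mathcal S$ that vanish at the hubs. It is unique, hence invariant, and $\|\xi^1\|=\tilde O(d^{\epsilon/2})$. We claim that

$$\max_a|\xi^1_a|=\tilde O(d^{-1+\epsilon/2}).\tag{15}$$

The part of $\xi^1$ that is antisymmetric in the views has norm $O(\|f\|)$, so invariance gives the claim for it. Let $\xi^+$ and $f^+$ be the averages over the views. Eq. (12) and Lagrange multipliers give

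$$\sigma\xi^+=-f^++\zeta+e,\qquad\|e\|=\tilde O(d^{-1+\epsilon/2}),$$

where $\zeta_x=(I-xx^\top)(g+Kx)$ for some vector $g$ and traceless matrix $K$. This is because every linear functional of $(\Sigma,Y)$ is represented by such a field. The equation also shows that $\|\zeta\|=\tilde O(d^{-1/2+\epsilon/2})$.

Put $Q=2d|g|^2+2\|K\|^2$. The squared norm of $\zeta$ on each $X_t$ is at most $Q$. By Eq. (11),

$$\|\zeta\|^2\ge NQ-2N|g|^2-2\|K\|^2\ge NQ/2.$$

Hence $f^+$, $\zeta$ and $e$ all have norm $\tilde O(d^{-1+\epsilon/2})$ on each $X_t$. Dividing by $\sigma$ and using invariance proves Eq. (15).

Integrate Eq. (13) from $0$ to $\xi^1$. The gradient of $\Phi|_{\mathcal S}$ at $\xi^1$, whose hub components vanish by invariance, has norm $\tilde O(d^{-1+\epsilon})$.

**Part IV: The local minimiser.** Minimise $\Phi$ over the invariant fields in $\mathcal S$ with $\|\xi-\xi^1\|\le d^{-1/4}$. These fields satisfy $\max_a|\xi_a|=\tilde O(d^{-3/4})$, so Eq. (14) applies. Since $\epsilon\le1/5$, the gradient at the centre is $o(\sigma d^{-1/4})$. The minimiser $\xi^*$ is therefore interior.

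The gradient of $\Phi|_{\mathcal S}$ at $\xi^*$ is invariant and orthogonal to all invariant fields in $\mathcal S$, so it vanishes. By Eq. (14), $\xi^*$ is a strict local minimiser on all of $\mathcal S$.

Finally, for skew $\Theta\ne0$,

$$\sum_{a\in{\rm bg}}\Theta w_a^0\cdot\Theta w_a^*\ge\big(2n/d-O(n\varrho/\sqrt d)\big)\|\Theta\|^2>0.$$

Thus $\mathcal S$ is transversal to the rotation orbit of $W^*$. Every configuration near $W^*$ is a rotation of one with coordinates in $\mathcal S$ near $\xi^*$. Hence $W^*$ is a local minimiser of $F$, and its last pair is $(z,-z)$. ∎

### B.4. Proof of Theorem 6.1

**Part I: No traps.** The log-sum inequality and Lemma A.1(a) give

$$\rho_i\log\frac{\rho_i}{2\gamma}\le\beta\langle s\rangle_i\le\beta\lambda\rho_i.$$

So $\rho_i\le2\gamma e^{\beta\lambda}$, while $\pi_i\ge e^{-\beta}$. By Lemma A.1(c), a trap requires $3d\le2\gamma(1+\beta)e^{\beta+\beta\lambda}$.

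**Part II: The example.** Put $p=\gamma/(2d-1)$, so that $p(\beta-1)>e^{-\beta}$. Each view contributes $pJ-p(1-e^{-\beta})(I+\Pi)$ to $S$. Each pair contributes $\pi_i\begin{pmatrix}s&-1\\-1&s\end{pmatrix}$, with $s=s_{aa'}=\pm1$. Thus $SW=0$.

Describe the tangent fields on the two cross-polytopes, indexed by position, by $(\alpha,\Gamma)$ and $(\alpha',\Gamma')$. Put $D=\Gamma-\Gamma'$ and $E=\Gamma+\Gamma'$. By Eq. (5),

$$\begin{aligned}\operatorname{Hess}F\ge{}&8p(\beta-1)(\|\alpha\|^2+\|\alpha'\|^2)-4e^{-\beta}|\alpha_1+\alpha_1'|^2+2p\beta\|E+E^\top\|^2\\&+2p\beta\|D+D^\top\|^2+4e^\beta\sum_{k\ge2}|D_k|^2-4e^{-\beta}|D_1|^2.\end{aligned}$$

The terms in $\alpha,\alpha'$ form a positive definite quadratic form. For $l\ge2$, Cauchy–Schwarz gives

$$D_{1l}^2\le\Big(\frac1{p\beta}+e^{-\beta}\Big)\Big[p\beta(D_{1l}+D_{l1})^2+e^\beta D_{l1}^2\Big].$$

The first factor is less than $(1-1/\beta)e^\beta+e^{-\beta}<e^\beta$, so the terms in $D$ are positive definite too. The Hessian can vanish only when $\alpha=\alpha'=0$ and $\Gamma=\Gamma'$ is skew, which is a common rotation. ∎

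### B.5. Proof of Corollary 6.2

We use the following result of Koromilas et al. (2024, Theorems 4.1, 5.1, 6.1 and Appendix B.1). For $1<M\le d+1$, the global minimisers of each of the four losses are exactly the configurations in which $U=V$ is a centred regular simplex.

Under our hypotheses, a local minimiser has $U=V$. Put $\bar S_{ij}=\sum_{a\in i,\,b\in j}S_{ab}$. Then $\bar SU=0$, and the off-diagonal entries of $\bar S$ are positive.

If $\operatorname{rank}U<d$, then $S\succeq0$ and hence $\bar S\succeq0$. Otherwise $M\ge d\ge3$ and $\operatorname{rank}\bar S\le1$, so $\bar S=\pm yy^\top$. Three real numbers cannot have all their pairwise products negative, so again $\bar S\succeq0$.

The function $F(U,U)$ is convex in $UU^\top$. For every $U'$, therefore,

$$F(U',U')-F(U,U)\ge\langle\bar S,U'U'^\top\rangle\ge0.$$

Taking $U'$ to be a centred regular simplex shows that $(U,U)$ is a global minimiser. ∎
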